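# A randomized Gauss-Newton-Kurchatov method for zero residual problems under the Zygmund condition

Claude

*Autonomous unpublished manuscript*

We study nonlinear least squares problems with zero residual, $n$ unknowns and $m\ge n$ equations. The operator is continuous and satisfies only the Zygmund condition, so it may be non-Lipschitz and nowhere differentiable. We construct a randomized, safeguarded method of Gauss-Newton-Kurchatov type that uses only values of the operator. If the solution lies outside a null set and satisfies an averaged error bound, then the error after $k$ evaluations is almost surely at most $k^{-(1/4-o(1))k}$. For $m\ge 2n+1$ the averaged error bound holds for almost every linear part of the operator. For $m>n$, no method can improve the exponent $1/4$ on the class of Zygmund operators with an error bound. For $m>n$, superlinear convergence almost everywhere can also become impossible if the Zygmund condition is weakened by a logarithm raised to a power greater than $1/2$.

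*Key words and phrases:* Gauss-Newton-Kurchatov method, nowhere differentiable operator, divided difference, Zygmund condition, superlinear convergence, optimal rate.

2020 *Mathematics Subject Classification:* 65H10, 49M15, 65Y20, 26B35.

## Introduction

Recovering the parameters of a model from measurements $y\in\mathbb R^m$ leads to the problem

$$\min_{x\in D}\ \tfrac12\|H(x)-y\|^2,\qquad H=F+G:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$

Here $F$ is continuously differentiable, $G$ is continuous, and $D$ is a closed cube with edges parallel to the axes. We consider zero residual, that is, $y=H(x^*)$ for an unknown $x^*\in D$.

Shakhno and Yarmola [16] (see also [2]) analysed the Gauss-Newton-Kurchatov method

$$A_k=F'(x_k)+G(2x_k-x_{k-1},x_{k-1}),\qquad x_{k+1}=x_k-(A_k^TA_k)^{-1}A_k^T(H(x_k)-y), \tag{2}$$

where $G(\cdot,\cdot)$ is a divided difference. They obtained quadratic convergence for zero residual. The method is intended for operators without a derivative. However, the generalized Lipschitz conditions of [16] make $G(\cdot,\cdot)$ continuous, and then $G'(x)=G(x,x)$ exists.

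Other results go part of the way towards nondifferentiable operators. Divided differences of small oscillation, as in [10], allow kinks, but they force Lipschitz continuity and give a linear rate. Potra, Qi and Sun [13] proved superlinear convergence of secant methods for scalar and for certain composite semismooth equations, which are Lipschitz and directionally differentiable. The superlinear methods of [5, 8] need generalized derivatives and a form of semismoothness. We know of no theorem that gives superlinear convergence from values alone on a class, defined by a bound on differences, that contains nowhere differentiable operators.

In this paper the only smoothness assumption is the Zygmund condition [17]

$$\|H(x+h)-2H(x)+H(x-h)\|\le\Lambda\|h\|,\qquad x,h\in\mathbb R^n. \tag{3}$$

It involves exactly the three points $2x_k-x_{k-1}$, $x_k$, $x_{k-1}$ of (2), and it does not require the divided differences to be bounded. Every Lipschitz operator satisfies (3). So does the Weierstrass function $\sum_j2^{-j}\cos(2^jx)$, which has a finite derivative nowhere [9]. If (3) holds only near $D$, one can multiply $H$ by a smooth cutoff.

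We modify (2) in four ways. The difference steps are adapted to the singular values of a preliminary divided difference. The matrix is reused for several steps, as in [4]. The iterates are randomly displaced, and a grid search serves as a safeguard.

For nonzero orthogonal vectors $h_1,\dots,h_n$, define the Kurchatov type divided difference $K=H[u;h_1,\dots,h_n]$ by

$$Kh_a=\tfrac12\big(H(u+h_a)-H(u-h_a)\big),\qquad a=1,\dots,n.$$

Its pseudoinverse $K^+$ equals $(K^TK)^{-1}K^T$ when $K$ has rank $n$. The letters $\xi,\xi_0,\xi_1,\dots$ denote independent random vectors, uniform in the unit ball and drawn anew at each use. For $i\ge1$ put

$$j_1=0,\quad j_{i+1}=j_i+\lceil\ln^2(i+1)\rceil,\quad r_i=2^{-j_i},\quad \lambda_i=\min\{1/2,\ i^{-1/4}e^{\sqrt{\ln i}}\}.$$

The *search at level $j$* from a point $x\in D$ runs through $q=1,2,\dots$. It divides each edge of the box $D\cap\{u:\|u-x\|_\infty\le2^{q-j}\}$ into $2^{q+1}q$ equal parts, triangulates the cells, and interpolates $H$ piecewise affinely. It then evaluates $H$ at a minimizer $u$ of the norm of the interpolated residual. It returns $u$ as soon as $\|H(u)-y\|\le2^{-j-1}$.

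**Method.** Obtain $x_1$ by the search at level $0$ from any point of $D$. Stage $i=1,2,\dots$ starts from $x_i\in D$ with $\|H(x_i)-y\|\le r_i$. Put $\rho_l=ir_i\lambda_i^l$, and let $\nu_i$ be the least $l$ with $\rho_l\le r_{i+1}/i^2$.

1. Compute $K_0=H[x_i;r_ie_1,\dots,r_ie_n]$, the matrix $W=(I+K_0^TK_0)^{-1/4}$, and an orthonormal eigenbasis $v_1,\dots,v_n$ of $W$.
2. Compute $K=H[x_i+\rho_0W\xi;\ \rho_0Wv_1,\dots,\rho_0Wv_n]$.
3. Starting from $z_0=x_i$, compute
$$u_l=z_l+\rho_lW\xi_l,\qquad z_{l+1}=u_l-K^+(H(u_l)-y),\qquad l=0,\dots,\nu_i-1. \tag{4}$$
4. If $z_{\nu_i}\in D$ and $\|H(z_{\nu_i})-y\|\le r_{i+1}$, put $x_{i+1}=z_{\nu_i}$. Otherwise the stage *fails*, and $x_{i+1}$ is obtained from $x_i$ by successive searches at levels $j_i,\dots,j_{i+1}-1$.

The method uses no constants of the problem. Let $\hat x_k$ be the last point $x_i$ available after $k$ evaluations of $H$, with all evaluations counted.

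In Section 1 we prove that $\|\hat x_k-x^*\|\le k^{-(1/4-o(1))k}$ almost surely, provided that $x^*$ lies outside a null set and satisfies an averaged error bound. The reason is that the slopes of $H$ at successive scales, although they need not converge, change little at most scales when measured in a norm determined by the slope itself. In Section 2 we show that $1/4$ is the best possible exponent under these assumptions when $m>n$.

Several ideas come from earlier work. The link between Zygmund functions and martingales is classical [1, 12]. Square sum estimates for affine approximation of Sobolev functions are due to Dorronsoro [6], and Lemma 3 is a weighted substitute for them under (3). Its proof uses the energy inequality for increasing processes (see [7]). Corollary 1 follows the covering arguments of prevalent embedding theorems [15], and the example in Section 2 is related to Kahane's construction [11].

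## 1 Convergence analysis

We use the Euclidean norm and the induced matrix norm. We write $\Omega(x,t)$ for the closed ball and $\mathcal H^n$ for the $n$-dimensional Hausdorff measure. The letter $C$ denotes constants that may change from line to line.

The notation $a\lesssim b$ means that $a\le C(\ln i)^Cb$ for all large stage numbers $i$, with $C$ independent of $i$ and of the random vectors. We group the stages into blocks $p\le i<2p$, where $p$ is a power of two, and use the same notation with $\ln p$. Note that $j_i\sim i\ln^2i$ and that $r_{i+1}/r_i$ tends to zero faster than any power of $1/i$.

Throughout this section $H$ is continuous and satisfies (3). We begin with three auxiliary lemmas.

For a cube $Q$ of side $\ell$ with edges parallel to the axes, define a matrix $A_Q$ as follows. Its $a$-th column is the mean of $H$ over the upper face of $Q$ orthogonal to $e_a$, minus the mean over the lower face, divided by $\ell$.

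**Lemma 1.** *The following statements hold with $C$ depending only on $n$ and $\Lambda$.*

*(a) On every ball of radius $t$, the operator $H$ is within $Ct$ of an affine map.*

*(b) The matrix $A_Q$ is the mean of $A_{Q'}$ over the $2^n$ dyadic children $Q'$ of $Q$, and $\|A_{Q'}-A_Q\|\le C$.*

*(c) For $u,v\in Q$ and every integer $l\ge1$,*
$$\|H(u)-H(v)-A_Q(u-v)\|\le Cl\,(\|u-v\|+2^{-l}\ell).$$

*Proof.* Let $\varphi\ge0$ be a smooth even function with integral one, supported in the unit ball. Put $\varphi_t=t^{-n}\varphi(\cdot/t)$ and $H_t=H*\varphi_t$. The second derivatives of $\varphi_t$ are even and have integral zero. Hence $H_t-H$ and $H_t''$ are integrals of second differences of $H$, and (3) gives

$$\|H_t-H\|\le Ct,\qquad\|H_t''\|\le C/t. \tag{5}$$

The first order Taylor polynomial of $H_t$ at the centre of the ball yields (a).

In the mean over the children, the inner faces cancel. Both $A_Q$ and $A_{Q'}$ are within $C$ of the linear part of the affine map given by (a) for the ball circumscribed about $Q$. This proves (b).

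For (c), take the largest $b\in\{0,\dots,l\}$ with $\|u-v\|\le\sqrt n\,2^{-b}\ell$. Let $Q'\ni u$ be a descendant of $Q$ of side $2^{-b}\ell$. Applying (a) on $\Omega(u,\sqrt n\,2^{-b}\ell)$ gives $\|H(u)-H(v)-A_{Q'}(u-v)\|\le C2^{-b}\ell$. It remains to use $\|A_{Q'}-A_Q\|\le Cl$ and $2^{-b}\ell\le2\|u-v\|+2^{-l}\ell$. □

Write $A_j(x)=A_Q$, where $Q$ is the half-open dyadic cube of side $2^{-j}$ containing $x$. On each unit dyadic cube, $(A_j)_{j\ge0}$ is a martingale with bounded increments. On bounded sets we therefore have, for $j\ge1$,

$$\|A_j\|\le Cj,\qquad\operatorname{diam}H(Q)\le Cj2^{-j}. \tag{6}$$

For $A\in\mathbb R^{m\times n}$ define the weights

$$U_A=(I+AA^T)^{-1/4},\qquad V_A=(I+A^TA)^{-1/4}.$$

Both have norm at most one.

**Lemma 2.** *(a) If $\|A-B\|\le d$, then $\|U_AU_B^{-1}\|\le\sqrt{1+d}$ and $\|V_B^{-1}V_A\|\le\sqrt{1+d}$.*

*(b) There is a smooth, globally Lipschitz function $\Phi:\mathbb R^{m\times n}\to\mathbb R$ such that, for all $A$ and $E$,*

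$$\Phi(A+E)-\Phi(A)-\Phi'(A)E\ \ge\ \frac{\|U_AEV_A\|^2}{(1+\|E\|)^2}. \tag{7}$$

*Proof.* The triangle inequality gives $I+B^TB\preceq(1+d)^2(I+A^TA)$. The square root is operator monotone [3, Ch. V], so $V_B^{-2}\preceq(1+d)V_A^{-2}$. This is the bound for $V$. The bound for $U$ follows by transposition.

For (b), put

$$X_A=\begin{pmatrix}0&A\\A^T&0\end{pmatrix},\qquad\phi(s)=\int_0^s\arctan t\,dt,\qquad\Phi(A)=\operatorname{tr}\phi(X_A).$$

The function $\Phi$ is Lipschitz because $\phi'$ is bounded. Let $s_a$ be the eigenvalues of $X_A$, and let $Y_{ab}$ be the entries of $X_E$ in an orthonormal eigenbasis of $X_A$. The Daleckii-Krein formula [3, Ch. V] gives

$$\Phi''(A)[E,E]=\sum_{a,b}\frac{\arctan s_a-\arctan s_b}{s_a-s_b}\,Y_{ab}^2,$$

where the quotient means the derivative if $s_a=s_b$. For $-\pi/2<\beta<\alpha<\pi/2$ we have

$$\alpha-\beta\ge\sin(\alpha-\beta)=(\tan\alpha-\tan\beta)\cos\alpha\cos\beta.$$

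So the quotient is at least $(1+s_a^2)^{-1/2}(1+s_b^2)^{-1/2}$. Since $(I+X_A^2)^{-1/4}=\operatorname{diag}(U_A,V_A)$, we obtain $\Phi''(A)[E,E]\ge2\|U_AEV_A\|^2$.

Apply this inequality at $A+tE$, $0\le t\le1$, and use (a). It gives $\Phi''(A+tE)[E,E]\ge2\|U_AEV_A\|^2/(1+\|E\|)^2$. Taylor's formula now yields (7). □

For $i\ge2$ and $A=A_{j_{i-1}}(x)$, we measure the weighted nonlinearity of $H$ at $x$ by

$$\theta_i(x)=\sup_{i^{-3}r_{i+1}\le\rho\le i^3r_i}\ \frac1\rho\,\mathbb E_\xi\big\|U_A\big(H(x+\rho V_A\xi)-H(x)-\rho AV_A\xi\big)\big\|.$$

**Lemma 3.** *Let $Z$ be the set of points $x$ at which at least one of the following properties fails:*

*(a) for all large $i$, the ball $\Omega(x,i^4r_i)$ lies in one dyadic cube of side $r_{i-1}$;*

*(b) $\sum_{p\le i<2p}\theta_i(x)^2\lesssim\sqrt p$.*

*Then $Z$ has Lebesgue measure zero and $\mathcal H^n(H(Z))=0$.*

*Proof.* It suffices to work in one unit dyadic cube. We regard it as a probability space with the dyadic filtration $(\mathcal F_j)$. All constants below are uniform on this cube.

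*Step 1: reduction to a maximal function.* Fix a dyadic cube $Q$ of side $r_{i-1}$ and put

$$A=A_Q,\quad U=U_A,\quad V=V_A,\quad t=r_{i+2},\quad l=j_{i+3},\quad f=\|U(A_l-A)V\|\,\mathbf 1_Q.$$

By Lemma 1(b), $\|A_l-A\|\lesssim1$ on $Q$, so $f\lesssim1$. Define

$$M(x)=\sup_{\rho>0}\mathbb E_\xi\,(f*\varphi_t)(x+\rho V\xi).$$

For $x\in Q$, let $X_i(x)$ be the infimum of $M$ over the dyadic cube of side $2^{-l}$ containing $x$. Doing this for every $Q$ defines an $\mathcal F_l$-measurable function $X_i\lesssim1$. We claim that, for large $i$,

$$\theta_i(x)\le X_i(x)+1/i\qquad\text{if }\Omega(x,i^4r_i)\subset Q. \tag{8}$$

On each dyadic cube of side $2^{-l}$, let $H^{(a)}$ be the affine function of the $a$-th coordinate alone that interpolates the two face means used for the $a$-th column of $A_l$. It is continuous along lines parallel to $e_a$, and $\partial_aH^{(a)}=A_le_a$. By (6), $\|H-H^{(a)}\|\le Cl2^{-l}$. Hence

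$$\|\partial_aH_t-(A_le_a)*\varphi_t\|=\|(H-H^{(a)})*\partial_a\varphi_t\|\le Cl2^{-l}/t.$$

It follows that $\|U(H_t'-A)V\|\le f*\varphi_t+Cl2^{-l}/t$ on $\Omega(x,i^3r_i)$. Integrate along the segment from $x$ to $x+\rho V\xi$, average over $\xi$, and use (5). This gives

$$\theta_i(x)\le M(x)+Cl\,r_{i+3}/r_{i+2}+Ci^3r_{i+2}/r_{i+1}.$$

The function $f*\varphi_t$, and hence $M$, has Lipschitz constant $\lesssim1/t$. So $M(x)-X_i(x)\lesssim r_{i+3}/r_{i+2}$, and (8) follows.

*Step 2: summation over scales.* We apply the Hardy-Littlewood maximal inequality in $L^2$. A linear change of variables shows that its constant does not depend on $V$. Thus $\int_QX_i^2\le C\int_Qf^2$.

Now use (7) with $E=A_l-A$. The linear term has mean zero on $Q$, so

$$\mathbb E[X_i^2\mid\mathcal F_{j_{i-1}}]\lesssim\mathbb E[\Phi(A_{j_{i+3}})-\Phi(A_{j_{i-1}})\mid\mathcal F_{j_{i-1}}]. \tag{9}$$

Since $\Phi$ is Lipschitz and the martingale increments are bounded and orthogonal,

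$$\mathbb E[\Phi(A_{j'})-\Phi(A_j)\mid\mathcal F_j]\le C\sqrt{j'-j},\qquad j'\ge j. \tag{10}$$

Fix a residue class modulo $4$ in the block $p\le i<2p$. List its variables $X_i^2$ as $Y_1,Y_2,\dots$ and the corresponding fields $\mathcal F_{j_{i+3}}$ as $\mathcal G_1,\mathcal G_2,\dots$. Then $Y_a$ is $\mathcal G_a$-measurable and $Y_a\lesssim1$. The right sides of (9) telescope along the class. Together with (10), this gives

$$\mathbb E\Big[\sum_{b\ge a}Y_b\,\Big|\,\mathcal G_a\Big]\le B_p\quad\text{for all }a,$$

with a number $B_p\lesssim\sqrt p$. For $S=\sum_aY_a$, successive conditioning yields

$$\mathbb ES^q\le q!\,\mathbb E\sum_{a_1\le\dots\le a_q}Y_{a_1}\cdots Y_{a_q}\le q!\,B_p^q.$$

Thus $\mathbb Ee^{S/(2B_p)}\le2$, and the set $\{S>2B_p\ln^2p\}$ has measure at most $2e^{-\ln^2p}$.

*Step 3: the exceptional set.* Let $E_p$ be the union of these four sets and of all dyadic cubes of side $r_{2p+3}$ that come within $i^4r_i$ of the boundary of a dyadic cube of side $r_{i-1}$, for some $i$ in the block. Then $E_p$ is a union of dyadic cubes of side $r_{2p+3}$, and its measure $|E_p|$ tends to zero faster than any power of $1/p$.

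By (6), the $n$-th powers of the diameters of the images of these cubes have sum at most $Cj_{2p+3}^n|E_p|$. This is summable over $p$. Hence $\limsup_pE_p$ is a null set and its image is $\mathcal H^n$-null. By (8), it contains every point of $Z$ in the unit cube. □

To state the regularity assumption, put

$$\kappa_j=\max\Big\{1,\ 2^j\max\{\|x-x^*\|:\ x\in D,\ \|H(x)-y\|\le2^{-j}\}\Big\}.$$

We say that the *averaged error bound* holds if, for some $s>n$ and some $C$,

$$\sum_{j=0}^J\kappa_j^s\le CJ\ln^CJ\qquad\text{for all large }J. \tag{11}$$

This condition implies that $x^*$ is the only solution in $D$. It follows from the usual error bound $\|H(x)-y\|\ge\mu\|x-x^*\|$ on $D$, with $\mu>0$. For differentiable $H$ and a small cube $D$, the usual bound is equivalent to the full rank assumption of [16].

**Theorem 1.** *Let $H:\mathbb R^n\to\mathbb R^m$, $m\ge n$, be continuous and satisfy (3). There is a set $Z$ of Lebesgue measure zero, depending only on $H$, with $\mathcal H^n(H(Z))=0$ and with the following property.*

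*Let $x^*\notin Z$ be an interior point of $D$, let $y=H(x^*)$, and suppose that (11) holds. Then, for every starting point in $D$, the method is well defined and, with probability one,*

$$\|\hat x_k-x^*\|\le k^{-(1/4-o(1))k},\qquad k\to\infty. \tag{12}$$

*Proof.* Take $Z$ from Lemma 3 and fix $s'\in(n,s)$.

*Step 1: the search.* By Lemma 1(a), the interpolation error in round $q$ of a search at level $j$ is at most $C2^{-j}/q$. If the box contains $x^*$, the residual at the minimizer is at most twice this error. Hence every search terminates, and the method is well defined.

In a failed stage, the search at level $j$ starts from a point with residual at most $2^{-j}$. Its box contains $x^*$ once $2^q\ge\kappa_j$. So the search stops at some $q\le\log_2\kappa_j+C$ and uses at most $C\kappa_j^{s'}$ evaluations.

*Step 2: good stages.* Put $\Gamma=\ln^ci$, where the constant $c>0$ is chosen in Step 5. Call stage $i$ *good* if

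$$\theta_i(x^*)\le\Gamma i^{-1/4}\qquad\text{and}\qquad\kappa_{j_i}\le\Gamma.$$

This property does not depend on the random vectors. By Lemma 3(b) and (11), the block $p\le i<2p$ contains $O(p(\ln p)^{C_0-c})$ stages that are not good, where $C_0$ does not depend on $c$.

In Steps 3 and 4 we fix a good stage with $i$ large and write

$$r=r_i,\quad A=A_{j_{i-1}}(x^*),\quad U=U_A,\quad V=V_A,\quad N(h)=H(x^*+h)-y-Ah.$$

By (6), $\|A\|\lesssim i$. By Lemmas 1(c) and 3(a), there is a number $L$ with $1\le L\lesssim1$ such that

$$\|N(h)-N(h')\|\le L(\|h-h'\|+r_{i+2}),\qquad\|h\|,\|h'\|\le i^4r. \tag{13}$$

*Step 3: the smallest singular value satisfies $\sigma_{\min}(A)\ge1/(4\Gamma)$.* Suppose not. Let $w$ be a right singular vector for $\sigma_{\min}(A)$ of length $2\Gamma r$. Then $\|Aw\|\le r/2$ and $\|V^{-1}w\|\le4\Gamma r$.

Put $\tau=r/(10L)$ and $S=100\Gamma L^2$. Let $E$ be the span of the right singular vectors with singular values greater than $S$, and let $P$ be the orthogonal projector onto $(AE)^\perp$. Then $w\perp E$ and $\|PU^{-1}\|\le(1+S^2)^{1/4}\lesssim1$.

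Consider the continuous map

$$v\mapsto-(A|_E)^{-1}(I-P)N(w+v)$$

on the ball $\{v\in E:\|v\|\le\tau\}$. By (13), its values have norm at most $3L\Gamma r/S\le\tau$. Brouwer's theorem gives a fixed point $v$, with $v=0$ if $E=\{0\}$. For $h=w+v$ we obtain

$$H(x^*+h)-y=Aw+PN(h).$$

The ellipsoid $w+V\Omega(0,\tau)$ lies in $V\Omega(0,5\Gamma r)$, and the ratio of the larger volume to the smaller is $\lesssim1$. By the definition of $\theta_i$, the smaller ellipsoid contains a point $h'$ with $\|UN(h')\|\lesssim i^{-1/4}r$. Thus $\|PN(h')\|=o(r)$. Since $\|h-h'\|\le2\tau$, (13) gives

$$\|PN(h)\|\le o(r)+L(2\tau+r_{i+2})\le r/2.$$

So the point $x^*+h$, which lies in $D$ for large $i$, has residual at most $r$. But $\|h\|\ge2\Gamma r$, which contradicts $\kappa_{j_i}\le\Gamma$.

*Step 4: a good stage rarely fails.* All probabilities in this step are conditional on the earlier stages. We have $\|x_i-x^*\|\le\Gamma r$, so (13) gives $\|K_0-A\|\lesssim1$. By Lemma 2(a),

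$$\|W^{-1}V\|\lesssim1,\qquad\|V^{-1}W\|\lesssim1,\qquad\|W^{-1}\|\lesssim\sqrt i.$$

In particular, $\|W^{-1}(x_i-x^*)\|\le\rho_0$. The vectors $\rho_0Wv_a$ are orthogonal and have lengths between $r$ and $ir$. Hence (13) also gives $\|K-A\|\lesssim1$.

Suppose that $r_{i+1}/i^2\le\rho\le\rho_0$ and $\|W^{-1}(z-x^*)\|\le2\rho$. The vector $z-x^*+\rho W\xi$ is uniform on an ellipsoid contained in $V\Omega(0,\rho')$, where $\rho'=3\rho\max\{1,\|V^{-1}W\|\}$. The volume ratio is again $\lesssim1$, and $\rho'$ is admissible in the definition of $\theta_i$. Therefore

$$\mathbb E_\xi\|UN(z-x^*+\rho W\xi)\|\lesssim i^{-1/4}\rho. \tag{14}$$

Taking $z=x_i\pm\rho_0Wv_a$ and $\rho=\rho_0$ gives $\mathbb E\|U(K-A)W\|\lesssim i^{-1/4}$. Put

$$\pi_i=e^{-\sqrt{\ln i}/2},\qquad\delta=i^{-1/4}/\pi_i.$$

For large $i$ we have $\delta=\pi_i\lambda_i$. By Markov's inequality, except with probability $\lesssim\pi_i$,

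$$\|U(K-A)W\|\le\delta. \tag{15}$$

Assume (15). The singular values of $UAV$ are $\sigma/\sqrt{1+\sigma^2}$, where $\sigma$ runs over those of $A$. Step 3 and (15) thus give $\sigma_{\min}(UKV)\gtrsim1$. By Lemma 2(a), $\sigma_{\min}(U_KKV_K)\gtrsim1$ as well, and so $K$ has rank $n$.

The singular value decomposition of $K$ shows that $V_K^{-1}K^+U_K^{-1}=(U_KKV_K)^+$. Using Lemma 2(a) once more, we get

$$\|W^{-1}K^+U^{-1}\|\lesssim1. \tag{16}$$

Now suppose that $\|W^{-1}(z_l-x^*)\|\le\rho_l$ for some $l<\nu_i$, as is the case for $l=0$. Put $h=u_l-x^*$, so that $\|W^{-1}h\|\le2\rho_l$. By (14), $\|UN(h)\|\le\delta\rho_l$ except with conditional probability $\lesssim\pi_i$. From (4),

$$z_{l+1}-x^*=K^+\big((K-A)h-N(h)\big).$$

Outside the exceptional event, (15) and (16) give

$$\|W^{-1}(z_{l+1}-x^*)\|\lesssim\delta\rho_l=\pi_i\rho_{l+1}.$$

Since $\pi_i$ decreases faster than any negative power of $\ln i$, the left side is at most $\rho_{l+1}$ for large $i$.

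There are $\nu_i\lesssim1$ inner steps. Hence, except with probability $\lesssim\pi_i$, we reach $\|z_{\nu_i}-x^*\|\le r_{i+1}/i^2$. Then $z_{\nu_i}\in D$, and by (13) its residual is at most

$$(\|A\|+L)r_{i+1}/i^2+Lr_{i+2}\le r_{i+1}.$$

So a good stage fails with probability $\lesssim\pi_i$.

*Step 5: counting evaluations.* The expected number of failed good stages in a block is $\lesssim p\pi_p$. Apply Markov's inequality and the Borel-Cantelli lemma over the powers of two. Almost surely, this number is eventually at most $p(\ln p)^{-c}$.

Let $\mathcal J_p$ be the set of levels at which the block calls the search. By Step 2, $|\mathcal J_p|=O(p(\ln p)^{C_1-c})$ almost surely. By Step 1, Hölder's inequality and (11), these searches cost at most

$$C\sum_{j\in\mathcal J_p}\kappa_j^{s'}\le C|\mathcal J_p|^{1-s'/s}\Big(\sum_{j\le j_{2p}}\kappa_j^s\Big)^{s'/s}=O\big(p(\ln p)^{C_2-c(1-s'/s)}\big).$$

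The constants $C_1$ and $C_2$ do not depend on $c$. Choose $c$ so that the last exponent is negative. Then all searches in the first $i$ stages cost $O(i)$ evaluations.

Apart from searches, stage $i$ uses at most $4n+\nu_i+1$ evaluations, where

$$\nu_i=\left\lceil\frac{(j_{i+1}-j_i)\ln2+3\ln i}{\ln(1/\lambda_i)}\right\rceil=(4\ln2+o(1))\ln i.$$

Thus, if $\hat x_k=x_i$, then $i-1\le k\le(4\ln2+o(1))\,i\ln i$, and in particular $\ln k\sim\ln i$. By (11), $\kappa_{j_i}$ grows at most polynomially in $i$. Hence

$$\|x_i-x^*\|\le\kappa_{j_i}r_i=\exp\big(-(\ln2+o(1))\,i\ln^2i\big).$$

These estimates give (12). □

For sufficiently overdetermined problems, assumption (11) holds generically.

**Corollary 1.** *Let $m\ge2n+1$, and let $G:\mathbb R^n\to\mathbb R^m$ be continuous and satisfy (3). For almost every matrix $T\in\mathbb R^{m\times n}$ and almost every $x^*\in D$, the method applied to $H(x)=Tx+G(x)$ and $y=H(x^*)$ satisfies (12) with probability one, from every starting point in $D$.*

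*Proof.* Condition (11) and the two properties in Lemma 3 are Borel conditions on $(T,x^*)$. By Theorem 1 and Fubini's theorem, it suffices to prove (11) for fixed $x^*$ and almost every $T$. Let $T$ be uniform in a Frobenius ball of arbitrary fixed radius.

For $j\ge0$ and $l\ge1$ put $t=2^{l-j}$, $\delta=2^{-l}$ and $g(h)=(G(x^*+th)-G(x^*))/t$. Let $\mathcal E_{j,l}$ be the event that $\|Th+g(h)\|\le\delta$ for some $h$ with $1\le\|h\|\le2$.

The map $g$ satisfies (3) with the same $\Lambda$, and $g(0)=0$. By Lemma 1(c), on $[-2,2]^n$ we can write $g(h)=Ah+N(h)$, where $\|N\|\le C$ and $N$ varies by at most $Cl\delta$ over distances up to $\sqrt n\,\delta$. Every $h$ that realizes $\mathcal E_{j,l}$ therefore lies in a set

$$\Sigma=\{h:\ 1\le\|h\|\le2,\ \|Ah\|\le C\}.$$

Let $\sigma_1,\dots,\sigma_n$ be the singular values of $A$. Partition $\mathbb R^n$ into cubes of side $\delta$ with edges along the right singular vectors. The number of cubes that meet $\Sigma$ is at most

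$$C\prod_{a=1}^n\Big(1+\frac1{\delta(1+\sigma_a)}\Big). \tag{17}$$

In each such cube $Q$ fix $h_Q\in Q\cap\Sigma$. If $h\in Q$ realizes the event, then $Th_Q+N(h_Q)$ lies within $Cl\delta$ of $-A(Q\cap\Sigma)$. The vector $Th_Q$ has a bounded density, so the probability of this is at most

$$C(l\delta)^{m-n}\prod_{a=1}^n\big(\min\{\sigma_a\delta,1\}+l\delta\big). \tag{18}$$

The product of the $a$-th factors in (17) and (18) is at most $Cl$. Hence $\mathbb P(\mathcal E_{j,l})\le Cl^m2^{-l(m-n)}$, uniformly in $j$. For $s=n+1/2<m-n$ we obtain

$$\mathbb E\kappa_j^s\le2^s+\sum_{l\ge1}2^{(l+1)s}\,\mathbb P(\mathcal E_{j,l})\le C.$$

So $\sum_{j\ge2}\kappa_j^s/(j\ln^2j)$ is almost surely finite, which implies (11). □

For one equation in one unknown, no perturbation of the operator is needed. The next statement applies, for instance, to the Weierstrass function.

**Corollary 2.** *Let $H:\mathbb R\to\mathbb R$ be continuous and satisfy (3). For almost every $y\in H(\mathbb R)$, the equation $H(x)=y$ has a solution $x^*$ such that (12) holds with probability one on every sufficiently small interval $D$ containing $x^*$ in its interior.*

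*Proof.* The set $H(Z)$ is null. It therefore suffices to find, for almost every $y$, a solution at which $H$ has a nonzero finite or infinite derivative, since the usual error bound then holds nearby. By reflection and a countable covering of the range, we may assume that $H(a)<y<H(b)$ with fixed $a<b$.

The function $g(y)=\min\{x\ge a:H(x)=y\}$ is increasing, so $g'(y)$ exists and is finite almost everywhere. Fix such a $y$, put $x^*=g(y)$, and take $c>g'(y)$. For small $t>0$ we have $g(y-t/c)>x^*-t$, and hence $H(x^*-t)<y-t/c$. Thus the lower left derivative of $H$ at $x^*$ is at least $1/g'(y)$. By (3), the left and right difference quotients with the same step differ by at most $\Lambda$.

If $g'(y)=0$, it follows that $H'(x^*)=+\infty$. If $g'(y)>0$, the two-sided lower derivative at $x^*$ exceeds $-\infty$. By the Denjoy-Young-Saks theorem [14, Ch. IX], $H$ has a finite derivative at almost every point with this property. The preimage of a null set under the increasing function $g$ meets $\{g'>0\}$ in a null set. So, for almost every such $y$, $H'(x^*)$ exists and is at least $1/g'(y)>0$. □

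## 2 Sharpness of the results

We now allow an arbitrary method. It receives $y$ and evaluates $H$ at points $u_1,u_2,\dots\in\mathbb R^n$. Each point is a measurable function of $y$, of the earlier values and of a random seed. Put $d_k=\min_{l\le k}\|u_l-x^*\|$.

**Theorem 2.** *Let $m>n\ge1$ and $D=[0,1]^n$, and fix any method. In each of the following statements there is a continuous $H:\mathbb R^n\to\mathbb R^m$ that satisfies $\|H(u)-H(v)\|\ge\|u-v\|$ on $D$ and has the stated properties, with $y=H(x^*)$.*

*(a) $H$ satisfies (3), and for almost every $x^*\in D$, with probability one,*
$$d_k\ge k^{-(1/4+o(1))k}.$$

*(b) For a given $\beta>1/2$, $H$ satisfies*
$$\|H(x+h)-2H(x)+H(x-h)\|\le C\|h\|\ln^\beta(e+1/\|h\|),\qquad h\neq0,$$
*and for every $x^*$ in a set of positive measure, $\limsup_kd_k^{1/k}>0$ with positive probability.*

*Proof.* We construct a random function $f:\mathbb R\to\mathbb C=\mathbb R^2$ and let $H$ send $(t_1,\dots,t_n)$ to $(f(t_1),t_2,\dots,t_n,0,\dots,0)$. We take $x^*$ uniform in $D$ and independent of $f$. By Fubini's theorem, it suffices to prove the assertions for the joint distribution of $f$, $x^*$ and the seed. The last $n-1$ coordinates of $x^*$ can be included in the seed, so we assume $n=1$.

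*Step 1: construction.* For $g=1,2,\dots$ we use the following parameters.

| | $1/w_g$ | $\gamma_g$ | $b_g$ | $\Lambda_g$ |
|---|---|---|---|---|
| (a) | $\lceil10+\ln^2g\rceil$ | $w_gg^{-1/4}$ | $\lceil g^{1/4}\rceil w_g^{-3}$ | $1$ |
| (b) | $10$ | $1/10$ | $1000$ | $g^\beta$ |

In both cases $b_gw_g$ is an integer and $b_gw_g\gamma_g\ge1/w_g$. Put $\ell_1=1$ and $\ell_{g+1}=\ell_g/b_g$. The intervals of generation $g$ partition $[0,1]$ into equal parts of length $\ell_g$.

Let $\psi_g$ be the continuous piecewise affine function on $[0,1]$ with $\psi_g(0)=0$, slope $1$ on $(w_g,2w_g)$, slope $-1$ on $(1-2w_g,1-w_g)$, and slope $0$ elsewhere. It equals $w_g$ on the *plateau* $[2w_g,1-2w_g]$.

Start with $f_1(x)=20x$. On an interval $I=[a,a+\ell_g]$ of generation $g$, the function $f_g$ has a constant slope $A_I\in\mathbb C$. Put $R=|A_I|$ and, for $x\in I$,

$$f_{g+1}(x)=f_g(x)+\ell_g\Delta_I\,\psi_g\Big(\frac{x-a}{\ell_g}\Big),\qquad
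\Delta_I=\frac{A_I}R\cdot\begin{cases}\sqrt{-1},&R<20,\\ \varepsilon_I\min\{\gamma_gR,\Lambda_g\},&R\ge20.\end{cases}$$

Here the $\varepsilon_I$ are independent and uniform on $[0,1]$. Outside $[0,1]$ nothing is changed. By induction, $R\ge18$ and $|\Delta_I|\le\min\{R/10,\Lambda_g\}$. So $f_g$ converges uniformly to a continuous function $f$.

The first and last children of an interval keep its slope. Hence the two slopes at a breakpoint never change after it is created, and they equal $A_I$ and $A_I\pm\Delta_I$ for some $I$.

Let $\ell_{g+1}\le t<\ell_g$. The interval $(x-t,x+t)$ contains at most two breakpoints of $f_g$, with jumps of slope at most $\Lambda_g$. The function $f_{g+1}-f_g$ is $\Lambda_g$-Lipschitz, and $|f-f_{g+1}|\le C\Lambda_g\ell_{g+1}$. Therefore

$$|f(x+t)-2f(x)+f(x-t)|\le C\Lambda_gt.$$

For $t\ge1$ we use that $f-f_1$ is bounded. This proves the bounds on second differences in (a) and (b).

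Next let $u,v\in[0,1]$ with $|u-v|=t\in[\ell_{g+1},\ell_g)$. Let $A$ be the slope of $f_g$ at $u$, on the side of $v$. All slopes of $f_g$ between $u$ and $v$ are within $|A|/9$ of $A$, and those of $f_{g+1}-f_g$ have modulus at most $|A|/9$. Slopes grow by a factor of at most $1.1$ per generation, so $|f-f_{g+1}|\le|A|t/50$ at $u$ and at $v$. Hence $|f(u)-f(v)|\ge|A|t/2\ge t$, as required.

*Step 2: the slopes at $x^*$.* Let $I_g$ be the interval of generation $g$ containing $x^*$, and put $R_g=|A_{I_g}|$. Call $g$

- *turning* if $R_g<20$;
- *regular* if $20\le R_g\le\Lambda_g/\gamma_g$;
- *saturated* otherwise.

Given the past, the slope stays unchanged with probability $1-2w_g$. It changes by $+\Delta_{I_g}$ or by $-\Delta_{I_g}$ with probability $w_g$ each.

A turning step decreases the conditional mean of $1/R_g$ by at least $c_1w_g$, with an absolute constant $c_1>0$. Any other step increases it by at most $w_g\gamma_g^2$. Since $1/R_g>0$, the probabilities $p_g=\mathbb P(g\text{ is turning})$ satisfy

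$$c_1\sum_{g<J}w_gp_g\le1+\sum_{g<J}w_g\gamma_g^2(1-p_g)\le M_J,\qquad M_J:=1+\sum_{g<J}w_g\gamma_g^2. \tag{19}$$

Only turning steps change the conditional mean of $R_g$, and they increase it by at most $w_g$. Hence $\mathbb ER_g\le CM_J$ for $g\le J$.

For $S>0$, let $\chi(R)=R^2$ if $R\le S$ and $\chi(R)=2SR-S^2$ otherwise. This function is convex and increasing on $[0,\infty)$, so $\chi(R_g)$ is a submartingale. Moreover $\mathbb E\chi(R_{2J})\le CSM_{2J}$. A saturated step with $R_g\le S/2$ increases the conditional mean of $\chi(R_g)$ by $\frac23w_g\Lambda_g^2$. For $g\le2J$ we also have $\mathbb P(R_g>S/2)\le CM_{2J}/S$. Taking $S=\Lambda_J\sqrt J$, we obtain

$$\sum_{J\le g<2J}\mathbb P(g\text{ is saturated})\le\frac{CSM_{2J}}{w_{2J}\Lambda_J^2}+\frac{CJM_{2J}}S\le\frac{C\sqrt J\,M_{2J}}{w_{2J}\Lambda_J}. \tag{20}$$

*Step 3: a regular generation is hard to skip.* Let $\tau_g$ be the index of the first evaluation point in the interior of $I_g$, with $\tau_g=\infty$ if there is none. Say that $g$ is *skipped* if $\tau_g=\tau_{g+1}<\infty$. We claim that

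$$\mathbb P(g\text{ is regular and skipped})\le5w_g\,\mathbb P(g\text{ is regular}). \tag{21}$$

Condition on the seed, on $I_g=I=[a,a+\ell_g]$, and on all $\varepsilon_{I'}$ with $I'\not\subset I$. These data determine $A_I$ and the values of $f$ outside the interior of $I$. Hence the first evaluation point inside $I$, if there is one, is a function of $y$. To skip $g$, this function must identify the index $q\in\{0,\dots,b_g-1\}$ of the child containing $x^*$, and $q$ is uniformly distributed.

Suppose that $g$ is regular. The child lies outside the plateau with probability $4w_g$. On the plateau its slope is still $A_I$, and

$$y=f(a)+\ell_gA_I\zeta+Y,\qquad\zeta=q/b_g+w_g\gamma_g\varepsilon_I\in[0,1],\qquad Y=f(x^*)-f(a+q\ell_{g+1}).$$

The conditional law of $Y$ is the same for all plateau indices $q$ and all values of $\varepsilon_I$. Fix $Y$, and let $E_q\subset[0,1]$ be the set of values of $\zeta$ for which the first evaluation point inside $I$ lies in the interior of child $q$. These sets are disjoint. Given $q$, the density of $\zeta$ is at most $1/(w_g\gamma_g)$. So the probability that the child lies on the plateau and is identified is at most

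$$\sum_q\frac1{b_g}\,\frac{|E_q|}{w_g\gamma_g}\le\frac1{b_gw_g\gamma_g}\le w_g.$$

This proves (21).

*Step 4: conclusion.* The number of generations $g<J$ that are not skipped is at most $\min\{\tau_J,J\}$. By the Borel-Cantelli lemma, $x^*$ is almost surely at distance at least $\ell_J/J^2$ from the ends of $I_J$ for all large $J$. For such $J$,

$$d_k\ge\ell_J/J^2\qquad\text{whenever }k<\tau_J. \tag{22}$$

In case (a), $M_{2J}\le C\sqrt J\,w_J^3$. By (19)–(21), the expected number of skipped generations in $[J,2J)$ is $O(J/\ln^2J)$. Apply Markov's inequality and the Borel-Cantelli lemma over the powers of two. Almost surely only $o(J)$ of the first $J$ generations are skipped, so $\tau_J\ge(1-o(1))J$. Since $\ln(1/\ell_J)=(1/4+o(1))J\ln J$, inequality (22) proves (a).

In case (b), the first inequality in (19) gives $\sum_{g<J}(1-p_g)\ge c_2J$ for large $J$, with $c_2>0$. The right side of (20) is $O(J^{3/2-\beta})=o(J)$. Hence the expected number of regular generations below $J$ is at least $c_2J/2$ for large $J$. By (21),

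$$\mathbb E\min\{\tau_J/J,1\}\ge c_2/4.$$

By the reverse Fatou lemma, $\limsup_J\tau_J/J>0$ with positive probability. Since $\ell_J=1000^{1-J}$, inequality (22) proves (b). □

## 3 Conclusions

For zero residual problems, superlinear convergence from values of the operator requires neither a derivative nor Lipschitz continuity. Under the Zygmund condition and the averaged error bound (11), the proposed randomized method attains the rate $k^{-(1/4-o(1))k}$ at every interior solution outside a null set. When $m>n$, this rate is optimal under these assumptions among all deterministic and randomized methods.

The results are asymptotic in fixed dimension, and the cost of the safeguard grows exponentially with $n$. They concern the modified method and not iteration (2) itself. We do not claim that $1/4$ is optimal for $m=n$ or in the generic setting of Corollary 1. The range $0<\beta\le1/2$ in Theorem 2(b) remains open.
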